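# RANK WEIGHTED KERNEL DENSITY ESTIMATION: EXACT ASYMPTOTIC RISK, A UNIVERSAL EFFICIENCY BOUND, AND THE BEST POWER OF THE RANK

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kaukis (2016) gave the $i$th order statistic the bandwidth $h\sqrt i$ in a kernel density estimator and expanded its bias and variance for smooth densities. He left open how it compares with the standard estimator and which power $hi^q$ is best. Both questions are answered here for the mean integrated squared error (MISE), with nonrandom $h$ and a nonnegative, mean zero, Lipschitz kernel satisfying a tail condition.

Two results hold for $0\le q<1$ and every square integrable density, with distribution function $F$. First, for all $n$ and $h$, the MISE is at most a constant times that of the standard estimator with bandwidth $h(n+1)^q$. The constant depends only on the kernel and $q$. Second, the limit of $n^{4/5}\inf_h\mathrm{MISE}$ is computed, and it is finite exactly when $(F^{1+2q})'''\in L^2$. Both results extend to a class of general rank weights and, under stated conditions, to higher order kernels.

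For smooth densities behaving like $(x-x_0)^{\alpha-1}$ at an unknown left endpoint, with $\alpha>1/2$, the rate exponent for $0\le q<1$ is $\min\{4/5,(2-1/\alpha)/(2-q)\}$. Among all $q\ge0$, only $q=1$ attains the minimax exponent for every such $\alpha$.

# CHAPTER I

# LITERATURE REVIEW

## 1.1 Kernel Density Estimation

Let $X_1,\dots,X_n$ be independent with density $f$ and distribution function $F$. Write $\|\cdot\|$ for the $L^2(\mathbb R)$ norm, $R(g)=\|g\|^2$, $K_b(x)=K(x/b)/b$, and $\varphi_g(\xi)=\int e^{\mathrm i\xi x}g(x)\,dx$. The MISE of an estimator $\hat f$ is $\mathrm E\|\hat f-f\|^2$. For the standard estimator $n^{-1}\sum_iK_b(x-X_i)$, Parseval's identity gives

$$\mathrm{MISE}_{Std}(b)=\frac1{2\pi}\int\Big\{\frac1n|\varphi_K(b\xi)|^2\big(1-|\varphi_f(\xi)|^2\big)+|1-\varphi_K(b\xi)|^2|\varphi_f(\xi)|^2\Big\}d\xi. \tag{I.1}$$

With a second order kernel and $f''\in L^2$, the best bandwidth gives the rate $n^{-4/5}$. Many skewed densities are too rough at their endpoint for this. Watson and Leadbetter (1963) minimized (I.1) over all kernels. For the standard exponential density their minimum is $1/(2+2\sqrt n)$.

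## 1.2 Variable Bandwidths and Endpoints

Abramson (1982) reduced bias by letting the bandwidth $b\,a(X_i)$ depend on the observation. For a kernel of order $r$, the leading bias of such an estimator is proportional to $b^r(a^rf)^{(r)}$. This formula is due to Hall (1990), McKay (1993), and Jones, McKay, and Hu (1994). In the form stated by Giné and Sang (2013, Proposition 1), it requires $f$ and $1/a$ to be bounded and smooth with bounded derivatives. Nakarmi and Sang (2018) obtain an exact integrated risk for a feasible Abramson-type estimator, on bounded sets where $f$ is bounded below. Passing to the whole line is a real difficulty: Hall (1992) and Terrell and Scott (1992) show that tails and distant observations can invalidate the local expansion.

Endpoints are usually treated by special constructions. These include transformations (Marron and Ruppert 1994), gamma kernels (Chen 2000, with minimax theory by Ouimet 2026), translation methods (Hall and Park 2002), bandwidths that shrink near the boundary (Dai and Sperlich 2010), and local polynomials (Cattaneo, Jansson, and Ma 2020). Wavelet thresholding adapts to irregularities at unknown locations (Donoho et al. 1996). Fast rates at an endpoint are therefore not new in themselves. The question here is what is achieved by bandwidths fixed in advance as a function of rank, and what they cost at other densities.

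## 1.3 Rank Weights

Kaukis (2016) proposed the estimator $n^{-1}\sum_iK_{h\sqrt i}(x-X_{(i)})$. Put $b=h\sqrt{n+1}$. His Theorems 2.1.1 and 2.1.2 assume that $f$ has finite variance and two continuous derivatives, that $b\to0$, and that $nh\to\infty$. They give a leading bias $\frac12\sigma_K^2b^2(Ff)''$, where $\sigma_K^2=\int z^2K$, and a variance term of order $1/(nb)$ with remainder $o(b)$.

Under those assumptions $b$ is of larger order than both $1/(nb)$ and $b^4$. The expansion therefore does not determine the rate of the MISE. The comparison with the standard estimator in his Section 2.2 is inconclusive, and his Section 5.2 asks for general rank weights and for the best power $q$.

Chapter II makes three improvements.

1. Theorem 2.1.5 gives a first order formula for the MISE on the whole line at every $f\in L^2$, and a necessary and sufficient condition for the classical rate. No smoothness or moments of $f$ are assumed, and the bandwidth function may vanish at the ends of the support.
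2. Theorem 2.2.1 shows that, for nonnegative kernels among others, admissible rank weights never lose more than a constant factor to the standard estimator. The gain can be a power of $n$. This parallels the efficiency bound of Hodges and Lehmann (1956) for rank tests.
3. Theorem 2.3.1 finds the rates at an algebraic endpoint and identifies the best power of the rank for nonnegative kernels.

I know of no earlier result of the first two kinds, valid at every square integrable density, for rank dependent bandwidths. One assumption is added to those of Kaukis: the kernel must satisfy condition 1 below. The Gaussian, Epanechnikov, biweight and triangular kernels do, but the uniform kernel does not.

# CHAPTER II

# RANK WEIGHTED KERNEL DENSITY ESTIMATION

Fix an integer $r\ge2$, and put $k=r+1$ and $\mu_j=\int z^jK(z)\,dz$. The kernel is assumed throughout to satisfy the following.

1. $K$ is integrable and absolutely continuous, and $(1+|z|)^kK'(z)$ is bounded and integrable.
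2. $\mu_0=1$, $\mu_j=0$ for $1\le j<r$, and $\mu_r\ne0$.

Condition 1 implies $|K(z)|\le C(1+|z|)^{-k}$ and $\int|z|^r|K|<\infty$. Set $\beta=(-1)^r\mu_r/r!$. A nonnegative kernel has $r=2$ and $\beta=\sigma_K^2/2$.

Let $m(u)=\min(u,1-u)$. A positive function $w\in C^\infty(0,1)$ is an *admissible weight* if the following hold for some $L,\Lambda\ge1$ and $\rho\in[0,1)$.

3. $w\le L$, $w(1/2)\ge1/L$, and $|w^{(j)}|\le Lw/m^j$ for $1\le j\le k+1$.
4. $w(u)\le\Lambda w(v)\{1+|u-v|/m(v)\}^\rho$ for all $u,v\in(0,1)$.

Examples are $u^q$ and $u^q(1-u)^{q'}$ with $q,q'\in[0,1)$. With $u_i=i/(n+1)$, the estimator is

$$\hat f_b(x)=\frac1n\sum_{i=1}^nK_{bw(u_i)}(x-X_{(i)}), \tag{II.1}$$

and its risk is written $\mathrm{MISE}_w(b)$. The standard estimator has $w\equiv1$, and that of Kaukis has $w(u)=\sqrt u$.

Let $Q$ be the quantile function of $F$. Write $X_i=Q(U_i)$ with $U_i$ independent and uniform, so that $U_i=F(X_i)$. Following the practice of Hall and Marron (1988), the estimator is compared with an ideal version:

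$$\tilde f_b(x)=\frac1n\sum_{i=1}^nK_{bw(U_i)}(x-X_i),\qquad T_bf(x)=\mathrm E\tilde f_b(x)=\int_0^1K_{bw(v)}(x-Q(v))\,dv. \tag{II.2}$$

Define

$$I_w=\int_0^1\frac{dv}{w(v)},\qquad V(u)=\int_0^uw(v)^r\,dv,\qquad G=V\circ F,\qquad \mathcal R_w(f)=R(G^{(k)}).$$

Thus $G^{(k)}=\{w(F)^rf\}^{(r)}$. The derivative is distributional, and $\mathcal R_w(f)=\infty$ if it is not in $L^2$. In all cases
$$\mathcal R_w(f)=\frac1{2\pi}\int\xi^{2r}|\varphi_{G'}(\xi)|^2d\xi>0.$$
For $w(u)=u^q$, one has $G=F^{1+rq}/(1+rq)$. A second admissible weight $\bar w$, with corresponding $\bar V$ and $\bar G$, will sometimes be used to measure smoothness.

Unless stated otherwise, the positive constants $c,C$ depend only on $K,L,\rho$ and on the admissibility constants of $\bar w$. Dependence on the constant $\Lambda$ of $w$ is displayed, because it is needed in Section 2.3. "Uniformly in $w$" means over all weights with given $L,\Lambda,\rho$.

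Some elementary bounds will be used repeatedly. Condition 3 gives

$$c\le w(v)/w(u)\le C\quad\text{when }|v-u|\le m(u)/2. \tag{II.3}$$

Condition 4 gives, for $u\in[0,1]$ and $v\in(0,1)$,

$$\frac1{w(v)}\le C\Lambda m(v)^{-\rho},\qquad \Big|\int_u^v\frac{dy}{w(y)}\Big|\le C\Lambda\frac{|v-u|}{w(v)}. \tag{II.4}$$

For the first bound, compare $v$ with $1/2$. For the second, integrate $w(v)/w(y)\le\Lambda\{1+|v-u|^\rho m(y)^{-\rho}\}$. Finally,

$$|\bar V(v)-\bar V(u)|\ge c|v-u|\bar w(v)^r,\qquad \min\{\bar V(v),\bar V(1)-\bar V(v)\}\le Cm(v)\bar w(v)^r. \tag{II.5}$$

Indeed, condition 4 shows that $\bar w\ge c\bar w(v)$ on the middle third of the interval between $u$ and $v$. It also shows that $\bar w\le C\bar w(v)$ between $v$ and the nearer end of $(0,1)$.

## 2.1 Statistical Properties

The bias is treated first. Fix $x$, put $u=F(x)$, and define

$$J(t)=\int_0^1\big[\mathrm I\{v\le F(x+tw(v))\}-\mathrm I\{v\le u\}\big]\frac{dv}{w(v)}.$$

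Let $S_t$ be the set on which the integrand is nonzero. Each $v\in S_t$ lies between $u$ and $F(x+tw(v))$. Also $|J|\le I_w\le C\Lambda$.

Insert $K(y)=\int K'(z)\mathrm I\{z\le y\}\,dz$ in (II.2). Since $Q(v)\le y$ is equivalent to $v\le F(y)$, and $\int K'=0$, Fubini's theorem gives

$$T_bf(x)=\frac1b\int K'(z)J(-bz)\,dz. \tag{II.6}$$

Integration by parts gives

$$\frac1b\int K'(z)(-bz)^j\,dz=j(-b)^{j-1}\mu_{j-1},\qquad 1\le j\le k. \tag{II.7}$$

The bias is therefore controlled by how well $J$ is approximated by a polynomial. The following lemma supplies such a bound for all bandwidths at once. Its Step 2 uses monotonicity to bound Taylor coefficients, an idea found in the higher order Glaeser inequalities of Ghisi and Gobbino (2013).

**Lemma 2.1.1.** *Let $w\le\lambda\bar w$ be admissible weights, and let $F'(x)=f(x)$. Suppose that $A\ge0$, $B>0$, and $P(s)=\sum_{j=1}^rp_js^j$ satisfy*

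$$|\bar G(x+s)-\bar G(x)-P(s)|\le e(s):=A|s|+B|s|^k\quad\text{for all }s\in\mathbb R. \tag{II.8}$$

*Suppose also that $A=0$ or $\bar w\equiv1$. Then, for every $b>0$,*

$$|T_bf(x)-f(x)|\le C\Lambda(A+\lambda^rBb^r).$$

*Proof.* Put $\varepsilon(t)=A|t|+\lambda^rB|t|^k$. By (II.6) and (II.7), it suffices to find a polynomial $\Pi$ of degree at most $r$ with

$$\Pi(0)=0,\qquad|\Pi'(0)-f(x)|\le CA,\qquad|J(t)-\Pi(t)|\le C\Lambda\varepsilon(t)\ \text{ for all }t. \tag{II.9}$$

*Step 1: a bound without cancellation.* Let $S\subset S_t$ be measurable, and suppose that every $v\in S$ satisfies

$$|\bar G(x+s)-\bar G(x)|\le Ce(s)\quad\text{at }s=tw(v). \tag{II.10}$$

Such a $v$ lies between $u$ and $F(x+s)$, so (II.5) gives $|v-u|\bar w(v)^r\le Ce(tw(v))$. Since $A=0$ or $\bar w\equiv1$, it follows that $|v-u|/w(v)\le C\varepsilon(t)$. By (II.4), $|\int_u^v1/w|\le C\Lambda\varepsilon(t)$ for every $v\in S$. Taking the supremum on each side of $u$ yields

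$$\int_S\frac{dv}{w(v)}\le C\Lambda\varepsilon(t). \tag{II.11}$$

*Step 2: the coefficients of $P$.* Write $m=m(u)$ and $D=m\bar w(u)^r$, with $D=0$ if $m=0$. Put $\ell=(D/B)^{1/k}$. By monotonicity and (II.5), $|\bar G(x+s)-\bar G(x)|\le CD$ on one of the half-lines $s\le0$ and $s\ge0$. There $|P|\le CD+e$. Equivalence of norms on the polynomials of degree at most $r$ gives

$$|p_j|s_0^j\le C\{D+e(s_0)\}\quad\text{for every }s_0>0. \tag{II.12}$$

Suppose first that $A\ell\ge D$.

- If $A>0$, take $s_0=(A/B)^{1/r}$. Then $\ell\le s_0$ and $D\le As_0$, so $|p_j|\le CAs_0^{1-j}$ and $|P|\le Ce$. Here $\bar G=F$, so letting $s\to0$ also gives $f(x)\le CA$.
- If $A=0$, then $D=0$, and letting $s_0\to0$ gives $P=0$. Also $f(x)=0$, because $F$ has an extremum at $x$.

In either case (II.10) holds for all $s$, and Step 1 proves (II.9) with $\Pi=0$.

From now on suppose that $a:=A\ell/D<1$, where $D>0$. Put

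$$\phi(\sigma)=\frac{\bar G(x+\ell\sigma)-\bar G(x)}D,\qquad p(\sigma)=\frac{P(\ell\sigma)}D.$$

By (II.12) with $s_0=\ell$, the coefficients of $p$ are bounded by $C$. Hence

$$|\phi(\sigma)-p(\sigma)|\le a|\sigma|+|\sigma|^k,\qquad|\phi(\sigma)|\le C(|\sigma|+|\sigma|^k). \tag{II.13}$$

*Step 3: distant ranks.* Let $v\in S_t$ with $|v-u|>m/2$, and put $s=tw(v)$. By (II.3) for $\bar w$,

$$|\phi(s/\ell)|\ge|\bar V(v)-\bar V(u)|/D\ge c.$$

By (II.13), this forces $|s|/\ell\ge c$, and then $|\phi(s/\ell)|\le C|s/\ell|^k$. Since $D/\ell^k=B$, (II.10) holds. These $v$ therefore contribute at most $C\Lambda\varepsilon(t)$ to $|J(t)|$.

*Step 4: nearby ranks.* For $|y|\le1/2$, put

$$\theta(y)=\frac{\bar V(u+my)-\bar V(u)}D,\qquad\omega(y)=\frac{w(u+my)}{w(u)},\qquad\tau=\frac{tw(u)}\ell.$$

Then $\theta(0)=0$ and $\theta'(0)=\omega(0)=1$. By condition 3, $\theta'$ and $\omega$ lie in $[c,C]$, and their derivatives up to order $k+1$ are bounded by $C$. The ranks with $|v-u|\le m/2$ contribute $mN(\tau)/w(u)$ to $J(t)$, where

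$$N(\tau)=\int_{-1/2}^{1/2}\big[\mathrm I\{\theta(y)\le\phi(\tau\omega(y))\}-\mathrm I\{y\le0\}\big]\frac{dy}{\omega(y)}.$$

There is a constant $\tau_0>0$ such that, for $|\tau|\le\tau_0$, the function $y\mapsto\theta(y)-p(\tau\omega(y))$ has derivative at least $c$ and changes sign on $[-1/2,1/2]$. Let $y(\tau)$ be its zero, and set $\Psi(\tau)=\int_0^{y(\tau)}dy/\omega(y)$. Implicit differentiation shows that $\Psi(0)=0$, that $\Psi'(0)=p'(0)$, and that the first $k$ derivatives of $\Psi$ are bounded by $C$.

By (II.13), the first indicator in $N(\tau)$ equals $\mathrm I\{y\le y(\tau)\}$ unless $|y-y(\tau)|\le C(a|\tau|+|\tau|^k)$. If $\Psi_r$ is the Taylor polynomial of $\Psi$ at zero of degree $r$, it follows that

$$|N(\tau)-\Psi_r(\tau)|\le C(a|\tau|+|\tau|^k).$$

This also holds for $|\tau|>\tau_0$, because $N$ and the coefficients of $\Psi_r$ are bounded by $C$.

Take $\Pi(t)=m\Psi_r(\tau)/w(u)$. Then

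$$\frac m{w(u)}(a|\tau|+|\tau|^k)=\frac{A|t|+Bw(u)^r|t|^k}{\bar w(u)^r}\le\varepsilon(t).$$

Finally, $\Pi'(0)=p_1/\bar w(u)^r$, and (II.8) gives $|p_1-\bar w(u)^rf(x)|\le A$. This proves (II.9). □

The next lemma recovers the classical local coefficient quoted in Section 1.2, under an assumption at one point only.

**Lemma 2.1.2.** *Let $w$ be admissible and $0<u=F(x)<1$. Suppose that $F(x+s)=u+P(s)+o(|s|^k)$ for a polynomial $P$. Then, as $b\to0$, uniformly in $w$,*

$$T_bf(x)=P'(0)+\beta b^r\,\frac{d^k}{ds^k}V(u+P(s))\Big|_{s=0}+o(b^r).$$

*If instead $F$ is constant near $x$, then $T_bf(x)=o(b^r)$ uniformly in $w$.*

*Proof.* Let $|t|$ be small. Since $w\le L$, the set $S_t$ lies in the interval $|v-u|\le m(u)/2$. On this interval, $v-u-P(tw(v))$ has derivative at least $1/2$ and a unique zero $v(t)$. It differs from $v-F(x+tw(v))$ by $o(|t|^k)$. Therefore

$$J(t)=\Psi(t)+o(|t|^k),\qquad\Psi(t)=\int_u^{v(t)}\frac{dv}{w(v)}.$$

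By condition 3, $\Psi$ has $k+1$ derivatives bounded near zero, uniformly in $w$.

The quantity $s=tw(v(t))$ solves $s=tw(u+P(s))$. Lagrange's inversion formula for Taylor coefficients gives

$$\Psi^{(j)}(0)=\frac{d^{j-1}}{ds^{j-1}}\big\{w(u+P(s))^{j-1}P'(s)\big\}\Big|_{s=0}.$$

For $j=1$ this is $P'(0)$, and for $j=k$ it is the derivative in the statement.

Since $J$ is bounded, it differs from the degree $k$ Taylor polynomial of $\Psi$ by at most $\eta(t)|t|^k$ on all of $\mathbb R$. Here $\eta$ is bounded, tends to zero at zero, and can be chosen independently of $w$. The first claim follows from (II.6), (II.7) and dominated convergence. If $F$ is constant near $x$, then $J$ vanishes near zero and the same argument applies with $\Psi=0$. □

For $f\in L^2$, define

$$\Omega(f,b)^2=\frac1{2\pi}\int\min(1,|b\xi|^{2r})\,|\varphi_f(\xi)|^2d\xi.$$

Then $\Omega(f,b)\le\|f\|$, and $\Omega(f,b)\to0$ as $b\to0$.

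**Theorem 2.1.3.** *Let $w$ be admissible and let $f$ be any square integrable density.*

*(a) For all $b>0$, $\|T_bf-f\|\le C\Lambda\,\Omega(f,b)$.*

*(b) If $\bar w$ is admissible and $w\le\lambda\bar w$, then $\|T_bf-f\|^2\le C\Lambda^2(\lambda b)^{2r}\mathcal R_{\bar w}(f)$ for all $b>0$.*

*(c) As $b\to0$, $b^{-2r}\|T_bf-f\|^2\to\beta^2\mathcal R_w(f)\in(0,\infty]$. When the limit is finite, $b^{-r}(T_bf-f)\to\beta G^{(k)}$ in $L^2$.*

*(d) For each $b_0>0$, $\inf_{b\ge b_0}\|T_bf-f\|>0$.*

*Proof.* Let $Mg(x)$ be the supremum of the averages of $|g|$ over closed intervals containing $x$. The Hardy–Littlewood theorem states that $\|Mg\|\le C\|g\|$. Taylor remainders will be bounded by maximal functions, as in Maz'ya and Shaposhnikova (1999).

(a) Define $g$ by $\varphi_g(\xi)=\varphi_f(\xi)\mathrm I\{|\xi|\le1/b\}$. Then $\|f-g\|^2+b^{2r}\|g^{(r)}\|^2=\Omega(f,b)^2$. Write

$$F(x+s)-F(x)=\int_x^{x+s}(f-g)+\int_x^{x+s}g,$$

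and apply Taylor's formula with integral remainder to the second term. For almost every $x$, (II.8) holds with $\bar w\equiv1$, $A=M(f-g)(x)$ and $B=Mg^{(r)}(x)$. Apply Lemma 2.1.1 with $\lambda=L$ and take norms.

(b) Assume that $\mathcal R_{\bar w}(f)<\infty$. Then $\bar G^{(r)}$ is locally absolutely continuous, and (II.8) holds with $A=0$ and $B=M\bar G^{(k)}(x)$. Hence, almost everywhere,

$$|T_bf-f|\le C\Lambda(\lambda b)^rM\bar G^{(k)}. \tag{II.14}$$

Taking norms proves (b).

(c) Suppose that $\mathcal R_w(f)<\infty$. At a Lebesgue point $x$ of $G^{(k)}$, the function $G$ has a Taylor expansion of order $k$ with remainder $o(|s|^k)$. If $0<F(x)<1$, so does $F=V^{-1}\circ G$, and Lemma 2.1.2 gives $b^{-r}(T_bf-f)(x)\to\beta G^{(k)}(x)$. The second part of that lemma covers all but at most two of the points with $F(x)\in\{0,1\}$. By (II.14) with $\bar w=w$, the convergence is dominated in $L^2$.

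For a general $f$, (II.2) gives

$$\varphi_{T_bf}(\xi)-\varphi_f(\xi)=\int_0^1e^{\mathrm i\xi Q(v)}\{\varphi_K(\xi bw(v))-1\}\,dv. \tag{II.15}$$

Near zero, $\varphi_K(\zeta)-1=\mu_r(\mathrm i\zeta)^r/r!+o(|\zeta|^r)$. Thus (II.15), divided by $b^r$, converges to $\mu_r(\mathrm i\xi)^r\varphi_{G'}(\xi)/r!$ for each $\xi$. Parseval's identity and Fatou's lemma settle the case $\mathcal R_w(f)=\infty$.

(d) For fixed $b$ and $\xi\to0$, (II.15) is asymptotic to $\mu_r(\mathrm i\xi b)^rV(1)/r!$. Hence $T_bf\ne f$. Since $\|K_{bw}\|=\|K\|(bw)^{-1/2}$ and $\int_0^1w^{-1/2}<\infty$, the map $b\mapsto T_bf$ is continuous into $L^2$ and tends to zero as $b\to\infty$. This proves (d). □

It remains to account for the dependence created by ranking.

**Lemma 2.1.4.** *Let $w$ be admissible. For every density $f$ and all $n$ and $b$,*

$$\mathrm E\|\hat f_b-\tilde f_b\|^2\le C\Lambda^2/(nb).$$

*For fixed $f$, the left side is $o(1/(nb))$ as $n\to\infty$ and $b\to0$, uniformly in $w$.*

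*Proof.* Put $m_i=m(u_i)$, $Z_i=|U_{(i)}-u_i|/m_i$ and $Y_i=1+m_i/m(U_{(i)})$. For $j\ge2$ and $0\le a<1$,

$$(\mathrm EZ_i^j)^{1/j}\le C_j(nm_i)^{-1/2},\qquad\mathrm EY_i^a\le C_a. \tag{II.16}$$

To see the first bound, write $U_{(i)}=S/(S+S')$, where $S$ and $S'$ are independent gamma variables with shapes $i$ and $n+1-i$. The ratio is independent of the sum, and

$$(U_{(i)}-u_i)(S+S')=(1-u_i)(S-\mathrm ES)-u_i(S'-\mathrm ES').$$

The right side has $L^j$ norm at most $C_j\sqrt{nm_i}$, while $S+S'$ has $L^j$ norm at least $n+1$. The second bound follows from

$$\mathrm EU_{(i)}^{-a}=\frac{\Gamma(i-a)\Gamma(n+1)}{\Gamma(i)\Gamma(n+1-a)}\le C_au_i^{-a}$$

and the corresponding inequality for $1-U_{(i)}$.

Let $\Delta_i=|w(U_{(i)})^{-1/2}-w(u_i)^{-1/2}|$. Using condition 3 when $Z_i\le1/2$ and condition 4 otherwise,

$$\Delta_i\le C\Lambda^{1/2}w(u_i)^{-1/2}Z_iY_i^{\rho/2}.$$

Fix $p>2$ with $p\rho<2$. Hölder's inequality, (II.4) and (II.16) give

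$$(\mathrm E\Delta_i^p)^{1/p}\le C\Lambda n^{-1/2}m_i^{-(1+\rho)/2}. \tag{II.17}$$

Put $H(z)=K(z)+zK'(z)$, so that $|H(z)|\le C(1+|z|)^{-2}$. Then $\hat f_b-\tilde f_b=n^{-1}\sum_iD_i$, where

$$D_i(x)=\int_{1/(bw(U_{(i)}))}^{1/(bw(u_i))}H\big(y(x-X_{(i)})\big)\,dy. \tag{II.18}$$

Minkowski's inequality gives $\|D_i\|\le2\|H\|b^{-1/2}\Delta_i$. Since $n^{-1}\sum_im_i^{-(1+\rho)/2}\le C$, the first claim follows from (II.17).

For the second claim, split $D_i$ at $|x-X_{(i)}|=\sqrt b$. In (II.18), $y\ge1/(Lb)$. The outer parts therefore obey the preceding bound with $\|H\|$ replaced by the norm of $H$ on $\{|z|>1/(L\sqrt b)\}$. This norm tends to zero.

The inner parts of $D_i$ and $D_j$ are orthogonal unless $|X_{(i)}-X_{(j)}|\le2\sqrt b$. Let $\pi_{ij}$ be the probability of that event. By Hölder's inequality and (II.17), the expected squared norm of the average of the inner parts is at most

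$$\frac{C\Lambda^2}{nb}\cdot\frac1{n^2}\sum_{i,j}(m_im_j)^{-(1+\rho)/2}\,\pi_{ij}^{1-2/p}.$$

Fix $\delta>0$. The pairs with $|u_i-u_j|\le\delta$ contribute at most $C(\delta+1/n)^{(1-\rho)/2}$ to the normalized double sum. For the other pairs, $\pi_{ij}\to0$ uniformly, by the uniform continuity of $F$ and Chebyshev's inequality. Letting $\delta\to0$ completes the proof. □

The main theorem can now be stated.

**Theorem 2.1.5.** *Let $K$ satisfy conditions 1 and 2, let $w$ be admissible, and let $f$ be any square integrable density.*

*(a) For all $n$ and $b$, $\mathrm{MISE}_w(b)\le C\Lambda^2/(nb)+2\|T_bf-f\|^2$.*

*(b) As $n\to\infty$ and $b\to0$, uniformly in $w$,*

$$\mathrm{MISE}_w(b)=(1+o(1))\Big\{\frac{R(K)I_w}{nb}+\|T_bf-f\|^2\Big\}.$$

*(c) In $(0,\infty]$,*

$$\lim_{n\to\infty}n^{\frac{2r}{2r+1}}\inf_{b>0}\mathrm{MISE}_w(b)=(2r+1)\Big\{\frac{R(K)I_w}{2r}\Big\}^{\frac{2r}{2r+1}}\big\{\beta^2\mathcal R_w(f)\big\}^{\frac1{2r+1}}. \tag{II.19}$$

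*Thus the rate $n^{-2r/(2r+1)}$ is attained if and only if $\{w(F)^rf\}^{(r)}\in L^2$. In that case an asymptotically optimal bandwidth is*

$$b_{opt}=\Big\{\frac{R(K)I_w}{2r\beta^2\mathcal R_w(f)\,n}\Big\}^{1/(2r+1)}.$$

*Proof.* The summands of $\tilde f_b$ are independent, so

$$\mathrm E\|\tilde f_b-f\|^2=\frac{R(K)I_w}{nb}-\frac{\|T_bf\|^2}n+\|T_bf-f\|^2.$$

Here $1/L\le I_w\le C\Lambda$, and $\|T_bf\|\le C\Lambda\|f\|$ by Theorem 2.1.3(a). Parts (a) and (b) follow from Lemma 2.1.4 and the triangle inequality for the norm $(\mathrm E\|\cdot\|^2)^{1/2}$.

By part (a) and Theorem 2.1.3(a), $\inf_b\mathrm{MISE}_w(b)\to0$. On the other hand,

$$\mathrm{MISE}_w(b)^{1/2}\ge\|T_bf-f\|-C\Lambda(nb)^{-1/2}.$$

By Theorem 2.1.3(d), any bandwidth sequence along which the MISE tends to zero must itself tend to zero. Part (b) therefore applies to nearly optimal bandwidths.

If $\mathcal R_w(f)<\infty$, Theorem 2.1.3(c) reduces the problem to minimizing $R(K)I_w/(nb)+\beta^2\mathcal R_w(f)b^{2r}$. This gives (II.19) and $b_{opt}$. If $\mathcal R_w(f)=\infty$, the same lower bound holds with an arbitrarily large constant in its place. □

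For the estimator of Kaukis, with $r=2$, the limit (II.19) is

$$\tfrac54\{2R(K)\}^{4/5}\{\sigma_K^4R((Ff)'')\}^{1/5}.$$

His formula (II.18) has $\sigma_K^4/2$ where squaring the bias gives $\sigma_K^4/4$. The optimal bandwidth is consequently larger than his by the asymptotic factor $2^{1/5}$.

The same lemmas give a pointwise variance formula whose remainder is $o(1/(nb))$.

**Corollary 2.1.6.** *Let $w$ be admissible, let $f$ be $r$ times differentiable at $x$, and let $0<F(x)<1$. If $b\to0$ and $nb\to\infty$, then*

$$\mathrm{Bias}(\hat f_b(x))=\beta b^r\{w(F)^rf\}^{(r)}(x)+o(b^r)+O(n^{-1/2}),$$

$$\mathrm{Var}(\hat f_b(x))=\frac{R(K)f(x)}{nb\,w(F(x))}+o\Big(\frac1{nb}\Big).$$

*Proof.* Constants here may depend on $f$, $x$ and $w$. Choose $\delta,\eta>0$ so that $f$ is bounded and $2\eta\le F\le1-2\eta$ on $[x-\delta,x+\delta]$.

Consider $\tilde f_b$ first. Its bias is given by Lemma 2.1.2. In the integral $b\int K_{bw(F(y))}(x-y)^2f(y)\,dy$, the range $|y-x|>\delta$ contributes $O(b)$. On the remaining range, substitute $y=x-bz$ and use dominated convergence. The limit is $R(K)f(x)/w(F(x))$, which gives the variance formula for $\tilde f_b$.

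It now suffices to show that $\mathrm E\{\hat f_b(x)-\tilde f_b(x)\}^2=O(1/n)$. If $|X_{(i)}-x|>\delta$, then (II.18) gives

$$|D_i(x)|\le Cb\,|w(U_{(i)})-w(u_i)|\le CbZ_i.$$

By (II.16), these terms contribute $O(n^{-1/2})$ in root mean square.

For the other terms, let $\zeta=\max_i|U_{(i)}-u_i|$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\Pr(\zeta>t+1/n)\le2e^{-2nt^2}$, so $\mathrm E\zeta^4=O(n^{-2})$. When $\zeta\le\eta$, (II.18) bounds their contribution by $C\zeta W/(nb)$, where $W=\sum_j(1+|x-X_j|/b)^{-2}$. This is a sum of independent variables in $[0,1]$ with $\mathrm EW\le Cnb$. Hence $\mathrm EW^4\le C(nb)^4$, and the Cauchy–Schwarz inequality gives the required bound. The event $\zeta>\eta$ has exponentially small probability, and on it these terms contribute at most $Cn/b$ by (II.4). □

## 2.2 Comparison to the Standard Density Estimator

The first comparison is not asymptotic.

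**Theorem 2.2.1.** *Let $w$ be admissible. Suppose that $\varphi_K(\zeta)\ne1$ for all $\zeta\ne0$, which is automatic when $K\ge0$. There is a constant $C_{K,w}$ such that, for every square integrable density, every $n\ge1$ and every $b>0$,*

$$\mathrm{MISE}_w(b)\le C_{K,w}\,\mathrm{MISE}_{Std}(b).$$

*Proof.* The assumption, the expansion of $\varphi_K$ at zero and the Riemann–Lebesgue lemma give $|1-\varphi_K(\zeta)|\ge c\min(1,|\zeta|^r)$. By (I.1), $\mathrm{MISE}_{Std}(b)\ge c\,\Omega(f,b)^2$.

Choose an interval on which both $|\varphi_K|$ and $|1-\varphi_K|$ are bounded below. When $b\xi$ lies in it, the integrand of (I.1) is at least $c/n$, whatever the value of $|\varphi_f(\xi)|\in[0,1]$. Hence $\mathrm{MISE}_{Std}(b)\ge c/(nb)$.

Theorems 2.1.5(a) and 2.1.3(a) give $\mathrm{MISE}_w(b)\le C\Lambda^2\{1/(nb)+\Omega(f,b)^2\}$, and the result follows. □

At smooth densities the constant factor can be removed asymptotically by flattening the weight. The rate on the larger class is then retained up to a factor that may grow arbitrarily slowly.

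**Theorem 2.2.2.** *Let $\bar w$ be admissible, let $\delta_n\to0$ with $0<\delta_n\le1$, and put $w_n=\bar w/(\bar w+\delta_n)$. Let $f$ be a square integrable density.*

*(a) If $f^{(r)}\in L^2$ and $b_n\to0$, then $\mathrm{MISE}_{w_n}(b_n)/\mathrm{MISE}_{Std}(b_n)\to1$.*

*(b) If $\mathcal R_{\bar w}(f)<\infty$, then $\inf_b\mathrm{MISE}_{w_n}(b)=O\big((n\delta_n)^{-2r/(2r+1)}\big)$.*

*Proof.* The function $\chi(y)=y/(y+\delta)$ satisfies $|\chi^{(j)}(y)|\le j!\,\chi(y)/y^j$ and $\chi(y)/\chi(y')\le\max(1,y/y')$. Therefore the $w_n$ are admissible with constants independent of $n$.

(a) Here $I_{w_n}=1+\delta_nI_{\bar w}\to1$. At each point of $(0,1)$, $w_n\to1$ and the derivatives of $w_n$ tend to zero. Let $T_{b_n}$ be formed with $w_n$. The uniformity in Lemma 2.1.2 gives $b_n^{-r}(T_{b_n}f-f)\to\beta f^{(r)}$ almost everywhere. Since $w_n\le1$, inequality (II.14), with the constant function $1$ as second weight, dominates this sequence by $CMf^{(r)}$. By Theorem 2.1.5(b), both risks are asymptotic to $R(K)/(nb_n)+\beta^2R(f^{(r)})b_n^{2r}$.

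(b) Since $w_n\le\bar w/\delta_n$, Theorems 2.1.3(b) and 2.1.5(a) bound the risk by $C\{1/(nb)+(b/\delta_n)^{2r}\mathcal R_{\bar w}(f)\}$. Take $b=\delta_n(n\delta_n)^{-1/(2r+1)}$. □

## 2.3 Rank Weight Selection

Let $\mathrm{MISE}^{(q)}(h)$ denote the risk when $X_{(i)}$ receives the bandwidth $hi^q$, where $q\ge0$.

For $\alpha>1/2$ and $C_0\ge1$, let $\mathcal E_\alpha(C_0)$ consist of the densities with the following property. There is a point $x_0$ such that $F(x_0)=0$, $F\in C^k(x_0,\infty)$, and, for all $x>0$ and $0\le j\le k$,

$$F(x_0+x)\ge C_0^{-1}\min(x,1)^\alpha,\qquad x^j|F^{(j)}(x_0+x)|\le C_0\min(x,1)^\alpha.$$

These densities are square integrable, and the endpoint $x_0$ is not known to the estimator. Each shifted gamma, Weibull or log-logistic density with shape $\alpha$ belongs to the class for some $C_0$. For $0\le q\le1$, put

$$\nu(\alpha,q)=\min\Big\{\frac{2r}{2r+1},\ \frac{2-1/\alpha}{2-q}\Big\}.$$

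The two entries are equal when $\alpha(1+rq)=r+1/2$. In this section $n\ge2$, and constants may also depend on $\alpha$, $q$ and $C_0$.

**Theorem 2.3.1.** *Let $K$ satisfy conditions 1 and 2, and let $\alpha>1/2$.*

*(a) If $0\le q<1$ and $\alpha(1+rq)\ne r+1/2$, then*

$$\inf_h\sup_{f\in\mathcal E_\alpha(C_0)}\mathrm{MISE}^{(q)}(h)\le Cn^{-\nu(\alpha,q)}.$$

*If $0\le q<1$ and $\alpha(1+rq)=r+1/2$, this holds with an extra factor $\log n$. If $q=1$, the left side is at most $n^{-\nu(\alpha,1)+o(1)}$.*

*(b) If $C_0$ is large enough, depending on $\alpha$ and $r$, every density estimator has maximal MISE over $\mathcal E_\alpha(C_0)$ at least $cn^{-\nu(\alpha,1)}$.*

*(c) Let $K\ge0$, so that $r=2$. If $0\le q<1$ and $f\in\mathcal E_\alpha(C_0)$, then for all large $n$,*

$$\inf_h\mathrm{MISE}^{(q)}(h)\ge c_f\,n^{-\nu(\alpha,q)}.$$

*If $q>1$ and $f$ is any bounded density, then*

$$\inf_h\mathrm{MISE}^{(q)}(h)\ge c_f\min\{1,n^{-4(2-q)/5}\}.$$

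*Consequently, for a nonnegative kernel, $q=1$ is the only power that attains the minimax exponent $\nu(\alpha,1)$ for every $\alpha>1/2$.*

*Proof.* (a) By translation, take $x_0=0$. Fix $q<1$, and put $\bar w(u)=u^q$ and $\gamma=\alpha(1+rq)$. With the case $q=1$ in mind, consider any weight that satisfies condition 3 and

$$\Lambda^{-1}u^q\le w(u)\le u^q. \tag{II.20}$$

It satisfies condition 4 with this $\Lambda$ and with $\rho=q$. The chain rule gives

$$|\bar G^{(j)}(x)|\le Cx^{-j}\min(x,1)^\gamma,\qquad x>0,\quad0\le j\le k. \tag{II.21}$$

If $\gamma>r+1/2$, the derivatives of $\bar G$ up to order $r$ vanish at zero, and $\mathcal R_{\bar w}(f)\le C$. Theorem 2.1.3(b) gives $\|T_bf-f\|^2\le C\Lambda^2b^{2r}$.

Now let $\gamma\le r+1/2$, which implies $\alpha q<1$. For $b\le1$, put $\ell=b^{1/(1-\alpha q)}$. For $x\ne0$, condition (II.8) holds with $P$ the Taylor polynomial, $A=0$, and

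$$B=C|x|^{-k}\min(|x|,1)^\gamma.$$

For $|s|\le|x|/2$, this is Taylor's theorem. For $|s|>|x|/2$, bound each term separately by (II.21), using the fact that $y^{-k}\min(y,1)^\gamma$ decreases in $y$. Lemma 2.1.1 now gives

$$\int_{|x|>\ell}(T_bf-f)^2\le C\Lambda^2b^{2r}\ell^{2\gamma-2r-1}=C\Lambda^2\ell^{2\alpha-1},$$

with an extra factor $1+\log(1/b)$ if $\gamma=r+1/2$.

For $|x|\le\ell$, every $v\in S_{-bz}$ satisfies $v\le C(\ell+b|z|v^q)^\alpha$. Thus $v\le C\ell^\alpha(1+|z|)^{\alpha/(1-\alpha q)}$. By (II.20),

$$|J(-bz)|\le C\Lambda\ell^{\alpha(1-q)}(1+|z|)^{\alpha(1-q)/(1-\alpha q)}.$$

The last exponent is at most $k$, because $\gamma\le k$. Hence (II.6) gives $|T_bf(x)|\le C\Lambda\ell^{\alpha-1}$. Also $\int_0^\ell f^2\le C\ell^{2\alpha-1}$. Altogether,

$$\|T_bf-f\|^2\le C\Lambda^2b^\kappa,\qquad\kappa=\frac{2\alpha-1}{1-\alpha q},$$

again with the logarithmic factor if $\gamma=r+1/2$.

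Note that $\kappa/(\kappa+1)=(2-1/\alpha)/(2-q)$. Take $b=n^{-1/(2r+1)}$ if $\gamma>r+1/2$, and $b=n^{-1/(\kappa+1)}$ otherwise. Theorem 2.1.5(a) gives

$$\sup_{f\in\mathcal E_\alpha(C_0)}\mathrm{MISE}_w(b)\le C\Lambda^2n^{-\nu(\alpha,q)}, \tag{II.22}$$

times $\log n$ if $\gamma=r+1/2$. Choosing $w=\bar w$ proves (a) for $q<1$.

To treat the bandwidths $hi$, keep $q<1$ as an auxiliary number. Choose a smooth function $\chi$ on $(0,\infty)$ with $\chi(y)=y^q$ for $y\le1/2$, $\chi(y)=y$ for $y\ge1$, and $y\le\chi(y)\le y^q$ in between. Put

$$w(u)=\chi((n+1)u)/(n+1).$$

Then $w(u_i)=u_i$, so (II.1) has bandwidths exactly proportional to $i$. Condition 3 holds with $L$ independent of $n$, and (II.20) holds with $\Lambda=2(n+1)^{1-q}$. By (II.22),

$$\inf_h\sup_{f\in\mathcal E_\alpha(C_0)}\mathrm{MISE}^{(1)}(h)\le C_q\,n^{2(1-q)-\nu(\alpha,q)}\log n.$$

The exponent tends to $-\nu(\alpha,1)$ as $q\uparrow1$. This completes (a).

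(b) Both constructions used here are standard. See Tsybakov (2009, Chapter 2), and Ibragimov and Has'minskii (1981) for singular location families. Let $f_0$ be the gamma density with shape $\alpha$, and let $F_0$ be its distribution function.

Take a nonzero $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$. Put $N=\lceil n^{1/(2r+1)}\rceil$ and

$$f_\epsilon(x)=f_0(x)+c_0N^{-r}\sum_{j=0}^{N-1}\epsilon_j\psi(N(x-1)-j),\qquad\epsilon\in\{0,1\}^N.$$

For small $c_0$ and large $C_0$, these are densities in $\mathcal E_\alpha(C_0)$. Changing one coordinate gives a squared $L^2$ distance $c_0^2R(\psi)N^{-2r-1}$ and a chi-square divergence at most $Cc_0^2/n$. The corresponding sample distributions are thus within total variation $1/2$ if $c_0$ is small. The perturbations have disjoint supports, so Assouad's lemma gives the lower bound $cN^{-2r}\ge cn^{-2r/(2r+1)}$.

The other entry of $\nu(\alpha,1)$ matters only when $\alpha<1$. Then $f_0$ decreases on its support, and its total variation distance from $f_0(\cdot-\delta)$ is $F_0(\delta)\le C\delta^\alpha$. For $\delta\le1$, the squared $L^2$ distance is at least $\int_0^\delta f_0^2\ge c\delta^{2\alpha-1}$. With $\delta=c_0n^{-1/\alpha}$, the sample distributions are within total variation $1/2$. Le Cam's two point inequality gives the lower bound $cn^{-(2-1/\alpha)}$.

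(c) First let $q<1$ and $w(u)=u^q$. If $\gamma\ge5/2$, the claim follows from (II.19).

Suppose that $\gamma<5/2$, take $x_0=0$, and let $b\le1$. Since $K$ is a density with mean zero, it has positive mass on some interval $[-z_2,-z_1]$ with $0<z_1<z_2$. For a small constant $c_0$ and $0<y\le c_0\ell$, the ideal bandwidth at $y$ satisfies

$$C\ell\ge bF(y)^q\ge cy(\ell/y)^{1-\alpha q}\ge y/z_1.$$

A fixed fraction of the kernel centered at each such $y$ therefore falls in $[-C\ell,0]$, where $f=0$. So $T_bf$ has mass at least $cF(c_0\ell)\ge c\ell^\alpha$ there. By the Cauchy–Schwarz inequality,

$$\|T_bf-f\|^2\ge c\ell^{2\alpha-1}=cb^\kappa.$$

Nearly optimal values of $b$ tend to zero, as shown in the proof of Theorem 2.1.5. Part (b) of that theorem gives the lower bound $c\inf_b\{1/(nb)+b^\kappa\}\ge cn^{-\kappa/(\kappa+1)}$.

Now let $q>1$, let $f$ be bounded, and put $b=hn^q$. Constants may depend on $f$. The Fourier transform of $f-\mathrm E\hat f$ is

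$$\frac1n\sum_{j=1}^n\mathrm Ee^{\mathrm i\xi X_{(j)}}\{1-\varphi_K(\xi hj^q)\}.$$

Both $\mathrm{Re}\{1-\varphi_K(\zeta)\}$ and $|1-\varphi_K(\zeta)|$ lie between positive multiples of $\min(1,\zeta^2)$. All the bandwidths are at most $b$, and at least half are at least $2^{-q}b$. The real part of the display is therefore at least

$$\min(1,\xi^2b^2)\,\{c-C\,\mathrm E|e^{\mathrm i\xi X_1}-1|\}.$$

The expression in braces is bounded below on a fixed neighborhood of zero. Parseval's identity gives $\mathrm{MISE}^{(q)}(h)\ge c\min(1,b^4)$.

The kernel at $X_{(1)}$ alone makes $\hat f\ge c/(nh)$ on an interval of length $ch$. Since $f$ is bounded, there is $c_1>0$ such that $nh\le c_1$ implies

$$\mathrm{MISE}^{(q)}(h)\ge c/(n^2h)=cn^{q-2}/b.$$

In that case the two bounds together give $c\min\{1,n^{-4(2-q)/5}\}$. If $nh>c_1$, then $b>c_1$ and the first bound suffices.

Finally, $q=1$ attains the minimax exponent by (a) and (b). By (c), each $q<1$ misses it for $1/2<\alpha\le5/6$, and each $q>1$ misses it for $\alpha=1$. □

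Table 2.1 lists some special cases. In the last column, sufficiency follows from Theorem 2.3.1(a). For necessity, use Theorem 2.1.5(c) and note that $G'''\in L^2$ forces $G(x_0+x)=o(x^{5/2})$.

| Bandwidth at $X_{(i)}$ | Order of the best MISE, exponential density | Gamma shapes with rate $n^{-4/5}$ |
|---|---|---|
| $h$ (standard) | $n^{-1/2}$ | $\alpha>5/2$ |
| $h\sqrt i$ (Kaukis) | $n^{-2/3}$ | $\alpha>5/4$ |
| $hi^q$, $3/4<q<1$ | $n^{-4/5}$ | $\alpha>5/(2+4q)$ |

Table 2.1: Rates for a nonnegative kernel satisfying conditions 1 and 2.

# CHAPTER III

# CONCLUSIONS AND FUTURE WORK

## 3.1 Conclusions

For the nonnegative kernels considered here and $0\le q<1$, the bandwidths $hi^q$ change the condition for the rate $n^{-4/5}$ from $F'''\in L^2$ to the weaker condition $(F^{1+2q})'''\in L^2$. The cost is at most a constant factor, at every square integrable density and every sample size. At an abrupt left endpoint the gain can be a power of $n$, although the endpoint is neither supplied nor estimated. This gives theoretical support to the advantage that Kaukis observed in simulations from strongly skewed densities. The square root is not the best power in terms of rates: over the endpoint classes of Section 2.3, only bandwidths proportional to the rank always attain the minimax exponent.

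## 3.2 Future Work

The scale $h$ is nonrandom throughout, and the value used in Theorem 2.3.1(a) can depend on $\alpha$. No claim is made about data-driven bandwidth selection. The best constant in Theorem 2.2.1 and the exact size of the factor $n^{o(1)}$ at $q=1$ are not determined here. Corresponding results for rank weighted regression also remain to be found.
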